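\documentclass[10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Flux}{Flux}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbf R}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{Maximal mass characterizes optimal transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kim, McCann and Warren found a pseudo-metric for which the graph of an optimal map maximizes mass in its homology class. We study equality and near equality among integer rectifiable currents. On closed manifolds with first Betti number zero, a cycle which nearly attains their bound is close to the optimal map, with no curvature condition and no regularity of that map. When the map is smooth, the mass deficit controls the squared distance to it. We also prove uniqueness of the maximizer for a class of optimal maps which includes discontinuous ones, and extend the original inequality to integrable densities.
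\end{abstract}
\maketitle

\section{Introduction}

Let $M$ and $\bar M$ be $n$-manifolds with probability densities $\rho$ and $\bar\rho$, and let $c:M\times\bar M\to\R$ be a cost. An optimal map $F$ minimizes $\int c(x,F(x))\,d\rho$ among the maps which push $\rho$ forward to $\bar\rho$; see \cite{V}. On the set $N$ where $c$ is smooth, Kim, McCann and Warren \cite{KMW} rescaled the metric of \cite{KM} to the quadratic form
\begin{equation}\label{metric}
h(X\oplus Y)=-\Big(\frac{\rho(x)\bar\rho(y)}{|\det D\bar Dc|}\Big)^{1/n}X\cdot D\bar Dc\,Y ,
\end{equation}
where $D\bar Dc$ is the matrix of mixed second derivatives. They showed that $\Phi=\frac12(\rho\,dx+\bar\rho\,dy)$ is a calibration for $h$. Their main theorem concerns smooth densities and a graph with compact closure in $N$. It says that the current $T$ carried by the graph satisfies
\begin{equation}\label{kmw}
\|S\|\le\|T\|=1
\end{equation}
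for every homologous current $S$, where $\|\cdot\|$ is the mass defined by $h$.

We ask whether the mass singles out the optimal map, and how well. Our answers are Theorems \ref{th:unique}, \ref{th:stable} and \ref{th:main}. Leaving the exact hypotheses on the cost to Section \ref{S:ot}, they read as follows.

\begin{theorem}\label{th:intro}
Let the cost be semiconcave, twisted and nondegenerate, for example half the squared distance of a complete oriented Riemannian manifold. Suppose $H^1(M;\R)=0$.
\begin{enumerate}
\item[(i)] Under a condition {\rm(W)} on the potential, $T$ is the only integer rectifiable current giving equality in \eqref{kmw}. The condition holds for every cost when $F$ is a $C^1$ diffeomorphism of compact domains with graph in $N$. It holds for all integrable densities on round spheres, and on $\R^n$ if the target is bounded.
\item[(ii)] Let $M,\bar M$ be closed and the densities bounded away from $0$ and $\infty$. A spacelike integral cycle $S$ in $N$ which covers each factor once determines a map $F_S$, and
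\[
1-\|S\|\ge\kappa\Big(\int_M d(F_S,F)\,d\rho\Big)^{8n+16}
\]
with $\kappa>0$ independent of $S$. No regularity of $F$ is assumed.
\item[(iii)] If moreover the densities are smooth and $F$ is a diffeomorphism with graph in $N$, then
\[
\|T\|-\|S\|\ge\kappa\int_M d(F_S,F)^2\,d\rho ,
\]
and the quadratic rate is sharp.
\end{enumerate}
\end{theorem}

For arbitrary topology the same statements hold once a flux in $H^1(M;\R)$ is taken into account. Neither the flux nor the integrality of $S$ can be omitted (Remark \ref{rmk}). Along the way we prove \eqref{kmw} for integrable densities, and for graphs which are noncompact or approach the cut locus (Theorem \ref{th:max}).

Calibrations for indefinite metrics are due to Mealy \cite{Me}. Harvey and Lawson \cite{HL} observe that a smooth competitor of equal volume is again split special Lagrangian, which does not identify it. The closest uniqueness theorem we know is Warren's \cite[Theorem 1.1]{W1}. It treats $C^1$ competitors and $C^2$ convex solutions of $\det D^2u=\mathrm{const}$ on a simply connected Euclidean domain with connected boundary. On closed manifolds the smooth calibrated graphs are Delano\"e's Lie solutions \cite{D}. Warren \cite{W2} proved that these form a manifold of dimension $b_1(M)$, and pointed to the failure of the Ma--Trudinger--Wang condition as a second possible obstacle to their optimality. By (ii), on closed manifolds topology is the only obstacle, even for nonsmooth cycles. More recent work uses \eqref{metric} for a priori estimates \cite{BLMR} and for mean curvature flow \cite{BWW}. Riemannian relatives of our estimates are the stability inequalities of \cite{DM,IM} and the quantitative Thomas--Yau theorem of \cite{Li}.

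The proofs lift a competitor to $T^*M$, where it becomes, up to a shear, a maximal monotone graph. Here we build on Minty's parametrization as used in \cite{AA,MPW}; compare Fu's uniqueness theorem for Lagrangian cycles \cite{Fu}. The mass deficit bounds the curl of this graph, so the graph has an approximate potential $w$. We then locate the minima of $w+c(\cdot,y)$. This last step adapts the usual verification that a classical solution is $c$-convex (cf.\ \cite{TW}), together with Aleksandrov's comparison of potentials in the form used by McCann \cite{Mc}.

We do not know whether (W) can be removed from (i). We do not expect the exponent in (ii) to be optimal, and we prove stability only on closed manifolds.

Section \ref{S:gmt} contains the measure theory, and Section \ref{S:ot} applies it to transportation.

\section{Spacelike Currents and Monotone Graphs}\label{S:gmt}

We first give a definition of mass which tolerates a rough conformal factor. For currents we follow \cite{Fe}. \emph{Rectifiable} always means locally rectifiable with integer multiplicities when said of a current.

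Let $N$ carry a smooth metric $h_0$ of signature $(n,n)$ and a continuous choice of orientation for its spacelike $n$-planes. Let $\G_z\subset\Lambda^nT_zN$ be the closure of the cone of simple $n$-vectors representing these oriented planes, and let $\mathcal C_z$ be its closed convex hull. In suitable linear coordinates $h_0=|\zeta|^2-|g|^2$. The nonzero elements of $\G_z$ then represent the graphs $g=E\zeta$ with $\|E\|\le1$, oriented by $d\zeta$.

Let $h=\lambda^{2/n}h_0$ with $\lambda\ge0$ Borel, and write $\|\xi\|_h$ for the $h$-volume of $\xi\in\G_z$. An $n$-covector $\psi$ is \emph{admissible} if $\psi(\xi)\ge\|\xi\|_h$ on $\G_z$.

\begin{definition}
For $\xi\in\mathcal C_z$ put $m(\xi)=\inf\{\psi(\xi):\psi\text{ admissible}\}$. A current $S=\vec S\,|S|$ of locally finite Riemannian mass is \emph{spacelike} if $\vec S(z)\in\mathcal C_z$ for $|S|$-a.e.\ $z$. Its \emph{mass} is then $\|S\|=\int m(\vec S)\,d|S|$. All other currents have mass $-\infty$.
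\end{definition}

The function $m$ is Borel, since it is $\lambda$ times the upper semicontinuous function obtained from $h_0$.

\begin{proposition}\label{prop:mass}
A simple $n$-vector $\xi\in\mathcal C_z$ lies in $\G_z$, and $m(\xi)=\|\xi\|_h$. If $\lambda$ is smooth and positive and $S$ has compact support, then $\|S\|$ equals the mass of \cite{KMW}, namely $\inf S(\psi)$ over smooth admissible forms $\psi$.
\end{proposition}

\begin{proof}
We may take $h=h_0$. Let $\psi_A$ be the pullback of the volume form of $\R^n$ by $\zeta+Ag$. For $\|A\|<1$ it is nonnegative on $\mathcal C_z$, because $\det(I+AE)>0$. For simple $\xi\neq0$ in $\mathcal C_z$, the function $A\mapsto\psi_A(\xi)$ is a nonzero polynomial. It is affine in each entry, hence harmonic, hence positive on $\{\|A\|<1\}$. So the plane of $\xi$ is oriented by $d\zeta$ and contains no vector with $|\zeta|<|g|$. That is, $\xi\in\G_z$.

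The covector $\det(I-AA^T)^{-1/2}\psi_A$ is the inner product with a unit spacelike $n$-vector, so it is admissible \cite{Me}. If $\xi$ is the graph of $E$, taking $A=-tE^T$ and $t\uparrow1$ gives $m(\xi)=\det(I-E^TE)^{1/2}$.

For the last assertion, patch together the forms $d\zeta$ of local orthonormal coframes. This gives an admissible $\psi_0$ which is positive on $\G_z\setminus\{0\}$. Then $2\psi_0+\psi'$ is admissible for all uniformly small $\psi'$ supported near $\spt S$. So $\inf S(\psi)>-\infty$ forces $S$ to have finite Riemannian mass. For such $S$, choose smooth admissible forms $\psi_1,\psi_2,\dots$ whose values are dense among the admissible covectors at each point. Combining them by partitions of unity gives
\[
\inf S(\psi)=\lim_{l\to\infty}\int\min_{k\le l}\psi_k(\vec S)\,d|S| .
\]
The integrand decreases to $m(\vec S)$ where $\vec S\in\mathcal C_z$, and by separation to $-\infty$ elsewhere.
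\end{proof}

Integrality enters through the next lemma.

\begin{lemma}\label{lem:graph}
Let $\Omega\subset\R^n$ be open. Let $A$ be a rectifiable $n$-cycle in $\Omega\times\R^n$ which projects to $[\Omega]$ and has support bounded in the second factor. Suppose its tangent planes are positively oriented graphs of matrices $E$ with $\|E\|\le\ell$. Then $A$ is the graph, with multiplicity one, of a locally Lipschitz map $g$ with $\|Dg\|\le\ell$.
\end{lemma}

\begin{proof}
By the area formula, over a.e.\ $\zeta\in\Omega$ the set carrying $A$ has exactly one point $(\zeta,g(\zeta))$, of multiplicity one, and no mass of $A$ lies over a null set. For a test function $\chi$, apply $\partial A=0$ to the form $\chi(\zeta)g_j\,i_{\partial_i}d\zeta$. This gives $\int(g_j\partial_i\chi+\chi E_{ji})\,d\zeta=0$. So $Dg=E$ in the sense of distributions.
\end{proof}

An $n$-plane in $\R^n_x\times\R^n_p$ is \emph{monotone} if $x\cdot p\ge0$ on it. Then $x+tp$ maps it isomorphically to $\R^n$ for every $t>0$. We call the plane \emph{positive} when it is oriented by these maps. Write $\B_r(x)$ for a ball and $\B_r=\B_r(0)$. For a matrix $E$ and $i\ne j$, let $E|_{ij}$ be the principal $2\times2$ submatrix. If $B$ is symmetric and $K$ is skew, then
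\begin{equation}\label{minor}
\det(B+K)|_{ij}=\det B|_{ij}+K_{ij}^2 .
\end{equation}

\begin{proposition}\label{prop:mono}
Let $A$ be a rectifiable $n$-cycle in $\B_3\times\R^n$ which is supported in $\{|p|\le R\}$, projects to $[\B_3]$, and has positive monotone tangent planes. Then over $\B_1$ it is the graph, with multiplicity one, of a maximal monotone operator $P$. Let $p(x)$ be the a.e.\ unique value of $P$, and $\nabla p(x)$ the slope of the tangent plane there. With $t=1/(8R)$ and $C=C(n,R)$, the following hold.
\begin{enumerate}
\item[(a)] If $x_0\in\B_{1/2}$ and $|p_0|\le R$, there are $x_1$ and $p_1\in P(x_1)$ with $x_1+tp_1=x_0+tp_0$ and $|x_1-x_0|\le1/4$.
\item[(b)] The distribution $\partial_ip_j-\partial_jp_i$ is the function $(\nabla p)_{ji}-(\nabla p)_{ij}$, and $\int_{\B_1}\det\nabla p|_{ij}\,dx\le C$.
\item[(c)] If $x\in\B_{1/2}$, $r\le1/8$, $p'\in P(\overline\B_r(x))$ and $q\in\R^n$, then
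\[
|p'-q|\le Cr^{-n}\int_{\B_{2r}(x)}|p-q| .
\]
Moreover $\int_{\B_{1/2}}\diam P(\overline\B_r(x))\,dx\le Cr$.
\end{enumerate}
\end{proposition}

For subdifferentials the last bound is due to Carlier, Delalande and M\'erigot \cite{CDM}; see also \cite{Fo}.

\begin{proof}
Put $\zeta=x+tp$ and $g=x-tp$. The homotopy $x+stp$, $0\le s\le1$, is proper on $\spt A$ over $\B_2$, so $\zeta_\#A=[\B_2]$ there. By Lemma \ref{lem:graph}, over $\{\zeta\in\B_2\}$ the current is the graph of a $1$-Lipschitz map $g(\zeta)$. This gives (a), and it bounds the Euclidean mass of $A$ over $\B_1$.

A $1$-Lipschitz extension of $g$ to $\R^n$ defines a maximal monotone operator $P$ \cite{AA}. For $x\in\B_1$, the convex set $P(x)$ meets $\{|x+tp|<2\}$ exactly in the fiber of $\spt A$. That fiber is nonempty and lies in $\{|x+tp|\le9/8\}$, so it is all of $P(x)$.

Since $\partial A=0$, the distribution $\partial_ip_j$ acts by $\chi\mapsto A(\chi\,dp_j\wedge i_{\partial_i}dx)$. In particular $|Dp|(\B_1)\le C$. Put
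\[
\Theta=dp_j\wedge i_{\partial_i}dx-dp_i\wedge i_{\partial_j}dx ,
\]
and let $\Xi$ be obtained from $dx$ by replacing $dx_i,dx_j$ with $dp_i,dp_j$. By \eqref{minor}, $\Xi(\xi)\ge0$ and $\Theta(\xi)^2\le4\,\Xi(\xi)\,dx(\xi)$ for positive monotone planes $\xi$ which are graphs. By density the same holds for all positive monotone planes. Thus $\Theta$ vanishes wherever $dx$ does, and (b) follows from the area formula and the mass bound.

Let $p'\in P(x')$ with $|x'-x|\le r$. Monotonicity gives
\[
(p(x'+k)-q)\cdot k\ge(p'-q)\cdot k .
\]
So $|p(x'+k)-q|\ge|p'-q|/2$ for a.e.\ $k\in\B_r$ making an angle at most $\pi/3$ with $p'-q$. This proves the first part of (c). Taking for $q$ the mean of $p$, the Poincar\'e inequality bounds the diameter by $Cr^{1-n}|Dp|(\B_{2r}(x))$. Now integrate in $x$.
\end{proof}

We will use two standard facts from \cite{AA}. The subdifferential of a Lipschitz convex function on $\B_3$ is a Lipschitz submanifold with a.e.\ Lagrangian tangent planes, and it carries a cycle as in Proposition \ref{prop:mono}. Conversely, if $p=\nabla w$ a.e.\ for a Lipschitz function $w$, then $w$ is convex and $P=\partial w$.

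\section{Maximizers and Optimal Maps}\label{S:ot}

Let $M,\bar M$ be connected oriented $n$-manifolds without boundary, with auxiliary Riemannian metrics. The probability densities $\rho,\bar\rho$ are finite Borel functions, taken relative to the Riemannian volumes, and we use the same letters for the measures. A domain with boundary is treated by letting the density vanish outside it. As in \cite{KMW} we assume:
\begin{enumerate}
\item[(A0)] $c$ is locally semiconcave on $M\times\bar M$, and smooth on an open set $N$ whose complement, the cut locus, is null;
\item[(A1)] the maps $\iota(x,y)=(x,-D_xc)\in T^*M$ and $\bar\iota(x,y)=(y,-D_yc)\in T^*\bar M$ are injective on $N$;
\item[(A2)] $\det D\bar Dc\ne0$ on $N$.
\end{enumerate}
Thus $\iota$ and $\bar\iota$ are open embeddings. From Subsection \ref{S:unique} on, we ask that the twist persist up to the cut locus:
\begin{enumerate}
\item[(A1$^+$)] for each compact $\K\subset M\times\bar M$, the restrictions of $\iota$ and $\bar\iota$ to $N\cap\K$ have Lipschitz inverses.
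\end{enumerate}
If there is no cut locus, this follows from (A1) and (A2). For $c=d^2/2$ on a complete Riemannian manifold it holds because $y=\exp_x(-\nabla_xc)$.

\subsection{Comparing volume with the two projections}\label{S:proj}

Let $\mu$ be the pullback to $N$ of the volume form of $M$. Let $\bar\mu$ be that of $\bar M$, multiplied by the locally constant sign of $\det(-D\bar Dc)$. Orient spacelike planes by $\mu$, and put $\Phi=\frac12(\rho\mu+\bar\rho\bar\mu)$. For $\xi\in\G_z$ write $J=\rho\mu(\xi)$ and $\bar J=\bar\rho\bar\mu(\xi)$. If $\xi$ is the graph of $E:T_xM\to T_y\bar M$, write $-D\bar Dc\,E=B+K$, with $B\ge0$ symmetric and $K$ skew. The following refines \cite[Lemma 3.1]{W1}.

\begin{lemma}\label{lem:theta}
We have $J,\bar J\ge0$ and $\|\xi\|_h=\theta\sqrt{J\bar J}$, where $\theta\in[0,1]$ depends only on the plane. For a graph, $\theta=1$ if $B>0$ and $K=0$, and in any coordinates
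\begin{equation}\label{skew}
K_{ij}^2\le(1-\theta^2)\det(B+K)|_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
A nondegenerate plane is a graph with $B>0$. Let $\pm i\kappa_l$ be the nonzero eigenvalues of $B^{-1/2}KB^{-1/2}$, and let $\kappa$ be its norm. Put
\[
\theta^2=\frac{\det B}{\det(B+K)}=\prod_l(1+\kappa_l^2)^{-1}\le(1+\kappa^2)^{-1}.
\]
Since $\det(B+K)>0$ we have $\bar J\ge0$, and \eqref{metric} gives the formula for $\|\xi\|_h$. Also $K_{ij}^2\le\kappa^2\det B|_{ij}$, which with \eqref{minor} gives \eqref{skew}. For a degenerate plane put $\theta=0$. The signs then follow by continuity, and \eqref{skew} follows from \eqref{minor}.
\end{proof}

The \emph{projections} of a spacelike current $S$ are the images in $M$ and $\bar M$ of the nonnegative measures $S\llcorner\mu$ and $S\llcorner\bar\mu$. Two currents are \emph{homologous} if their difference bounds a current with compact support in $N$. They then have the same projections, because $\chi(x)\mu$ and $\bar\chi(y)\bar\mu$ are closed. By Lemma \ref{lem:theta}, $\Phi$ is admissible. Hence
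\begin{equation}\label{upper}
\|S\|\le\int\Phi(\vec S)\,d|S|\le1
\end{equation}
whenever the projections of $S$ are at most the volume measures.

Suppose in addition that $S$ is rectifiable, carried by $\Sigma\subset\spt S$, and that its projections equal the volumes on $\{\rho>0\}$ and $\{\bar\rho>0\}$. By the area formula, $\Sigma$ has exactly one point $(x,F_S(x))$ over $\rho$-a.e.\ $x$, and exactly one point $(\bar F_S(y),y)$ over $\bar\rho$-a.e.\ $y$. Put
\[
\gamma_S=J|S|=(\mathrm{id},F_S)_\#\rho,\qquad
\bar\gamma_S=\bar J|S|=(\bar F_S,\mathrm{id})_\#\bar\rho,\qquad
\delta=1-\|S\| .
\]
The deficit $\delta$ is the $|S|$-integral of
\[
\tfrac12(J+\bar J)-\theta\sqrt{J\bar J}
=\tfrac12\big(\sqrt{\bar J}-\theta\sqrt J\big)^2+\tfrac12(1-\theta^2)J .
\]
The left side is also at least $\frac12(\sqrt J-\sqrt{\bar J})^2$. With Cauchy--Schwarz we obtain
\begin{equation}\label{deficit}
\int(1-\theta^2)\,d\gamma_S\le2\delta,\qquad|\gamma_S-\bar\gamma_S|(N)\le3\sqrt\delta .
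\end{equation}

In an oriented chart of $M$, given a constant $\Lambda$, we write $\tilde p=p+\Lambda x$ for covectors and $\tilde u=u+\Lambda|x|^2/2$ for functions. Where $D^2_xc\le\Lambda$, the \emph{sheared lift} $(x,y)\mapsto(x,-D_xc+\Lambda x)$ sends a graph in $\G_z$ to the graph of
\begin{equation}\label{slope}
B+K+(\Lambda I-D_x^2c).
\end{equation}
By continuity it sends all of $\G_z$ to positive monotone planes. Increasing $\Lambda$ keeps a positive monotone plane positive and monotone.

\subsection{Rough solutions are still calibrated}

Let $\gamma$ be a coupling of $\rho$ and $\bar\rho$ with $c$-cyclically monotone support and $\gamma(N)=1$. The first property holds for every optimal plan of finite cost when $c$ is bounded below \cite[Theorem 5.10]{V}. The second is automatic for such plans when $c=d^2/2$ on a closed manifold \cite{CMS}. Put
\[
\Gamma=\{(x,y)\in N\cap\spt\gamma:\ \rho(x)\bar\rho(y)>0\}.
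\]

\begin{theorem}\label{th:max}
Assume {\rm(A0)--(A2)}. Then $\gamma$ is induced by a map $F$ with an a.e.\ inverse $\bar F$, and $\Gamma$ carries a spacelike rectifiable current $T$ of multiplicity one with $\|T\|=1$. Every spacelike current $S$ whose projections are at most the volumes satisfies $\|S\|\le\|T\|$, and so does every current homologous to $T$.
\end{theorem}

\begin{proof}
For compact $\K\subset\spt\gamma$, the Rockafellar--R\"uschendorf construction \cite[Chapter 5]{V} gives a function $u_\K$ such that $x$ minimizes $u_\K+c(\cdot,y)$ whenever $(x,y)\in\K$. It is finite at one point, and it is a supremum of functions $\mathrm{const}-c(\cdot,y)$ with $y$ in a compact set. So it is finite and locally semiconvex on $M$, and $\iota(\K\cap N)\subset\partial u_\K$.

Exhaust $\spt\gamma$ by such sets. We find that $\Gamma$ is rectifiable, has locally finite measure in $N$, and has $K=0$ at a.e.\ point where its tangent plane is a graph. It has at most one point over a.e.\ $x$, and by symmetry over a.e.\ $y$. Since $\gamma(\Gamma)=1$, this gives $F$ and $\bar F$.

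For $z=(x,y)$ and nearby $z'=(x',y')$ in $\Gamma$,
\begin{align*}
0&\le c(x,y')+c(x',y)-c(x,y)-c(x',y')\\
&=-(x'-x)\cdot D\bar Dc(z)\,(y'-y)+o(|z'-z|^2).
\end{align*}
So the tangent planes can be oriented to lie in $\G_z$, which defines $T$. By the area formula its projections are the volumes restricted to $\{\rho>0\}$ and $\{\bar\rho>0\}$, and $\gamma_T=\gamma=\bar\gamma_T$. Thus $J=\bar J$ a.e. Where they are positive, the plane is the graph of an invertible map with $K=0$, so $\theta=1$. Hence $\|T\|=\int J\,d|T|=1$, and \eqref{upper} completes the proof.
\end{proof}

\subsection{The maximizer is unique}\label{S:unique}

For $(x,y)\in M\times\bar M$, let $\D(x,y)\subset T^*_xM$ be the nonempty set of limits of $-D_xc$ along sequences in $N$ tending to $(x,y)$. Semiconcavity and (A1$^+$) pass to the limit. So for $p\in\D(x,y)$ and $p'\in\D(x',y')$ we have, with locally uniform constants,
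\begin{gather}
c(x+k,y)\le c(x,y)-p\cdot k+\tfrac\Lambda2|k|^2,\label{super}\\
d(y,y')\le C\,d\big((x,p),(x',p')\big).\label{twist}
\end{gather}
For locally semiconvex $u$, call $x$ a \emph{critical point} of $U_y=u+c(\cdot,y)$ if $\D(x,y)\subset\partial u(x)$. By \eqref{super}, local minima are critical. Our hypothesis asks for potential wells of uniform depth.
\begin{enumerate}
\item[(W)] There are a locally semiconvex $u:M\to\R$ and $\tau>0$ with the following property. For $\bar\rho$-a.e.\ $y$, the point $\bar F(y)$ is the only critical point of $U_y$ in some relatively compact open neighborhood $O_y$, and $U_y\ge U_y(\bar F(y))+\tau$ on $\partial O_y$.
\end{enumerate}
The boundary may be empty. Under (W), $\bar F(y)$ is the unique minimizer of $U_y$ on $\overline O_y$. Also $\iota\Gamma\subset\partial u$, since $\partial u$ is closed.

\begin{proposition}\label{prop:W}
Condition {\rm(W)} holds in each of the following cases.
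\begin{enumerate}
\item[(a)] $\spt\gamma$ lies in $N$ and is the graph of a $C^1$ diffeomorphism between compact smooth domains, with or without boundary.
\item[(b)] $M,\bar M$ are closed, and the $c$-convex Kantorovich potential $u$ has Loeper's property: each $p\in\partial u(x)$ lies in $\D(x,y)$ for some $y$ such that $x$ minimizes $U_y$.
\item[(c)] $M=\bar M=\R^n$, $c=|x-y|^2/2$, and $\bar\rho$ has compact support.
\end{enumerate}
\end{proposition}

The property in (b) holds for every cost if $u$ is differentiable. For $c=d^2/2$ on round spheres and their products it holds for every $c$-convex $u$ \cite{Lo,KM2}.

\begin{proof}
(a) The potential satisfies $du=-D_xc(x,F(x))$ on the domain. So it is $C^2$ there, and its restriction extends to a $C^2$ function on $M$. The Hessian of $U_y$ at $\bar F(y)$ is $-D\bar Dc\,DF$. This is nonnegative and invertible, hence uniformly positive. Take for $O_y$ balls of a small fixed radius.

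(b) By \eqref{twist}, each critical point $x$ of $U_y$ is a global minimum. Then $y$ minimizes $v+c(x,\cdot)$, where $v(y)=-\min U_y$ is semiconvex. Where $v$ is differentiable, the counterpart of \eqref{twist} for $\bar\iota$ determines $x$. Take $O_y=M$.

(c) Rockafellar's theorem gives a finite $u$ for which each $U_y$ is convex. For $\bar\rho$-a.e.\ $y$ its unique minimizer is $\bar F(y)$, so its sublevel sets are bounded. Take $O_y=\{U_y<\min U_y+1\}$.
\end{proof}

\begin{theorem}\label{th:unique}
In the setting of Theorem \ref{th:max}, assume {\rm(A1$^+$)} and {\rm(W)}. Let $S$ be a rectifiable current homologous to $T$ with $\|S\|=\|T\|$. Then the one-form
\begin{equation}\label{fluxform}
1_{\{\rho>0\}}\big(D_xc(x,F(x))-D_xc(x,F_S(x))\big)
\end{equation}
is closed, and it is exact if and only if $S=T$. In particular, if $H^1(M;\R)=0$ then $T$ is the unique rectifiable maximizer in its class.
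\end{theorem}

\begin{proof}
\emph{Step 1: completing $S$ to a cycle.} Let $Z=S-T$, and consider the cycle $L=[\partial u]+\iota_\#Z$ in $T^*M$. Work in a chart, with $\Lambda$ so large that $\tilde u$ is convex and $D_x^2c\le\Lambda$ on $\spt Z$. The currents $\iota_\#T$ and $[\partial u]\llcorner\iota\Gamma$ have multiplicity one, and each of their tangent planes is positive after a large shear. So they are equal, and
\begin{equation}\label{L}
L=\iota_\#S+[\partial u]\llcorner(\partial u\setminus\iota\Gamma).
\end{equation}
After the shear both terms have positive monotone tangent planes, so there is no cancellation. As $Z$ projects to zero, Proposition \ref{prop:mono} applies to $L$.

Let $p$ be the resulting one-form on $M$, with the shear undone. By \eqref{L}, $p=-D_xc(x,F_S(x))$ a.e.\ on $\{\rho>0\}$. There its slope is symmetric by \eqref{deficit}, \eqref{skew} and \eqref{slope}, since $\delta=0$. Almost everywhere on $\{\rho=0\}$ we have $p=du$, and the slope is that of $\partial u$, again symmetric. By Proposition \ref{prop:mono}(b), $dp=0$. The form \eqref{fluxform} equals $p-du$, so it is closed. It vanishes if $S=T$.

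Suppose from now on that $p-du=d\varphi$. Then $w=u+\varphi$ is locally semiconvex and $L=[\partial w]$. The function $\varphi$ is continuous, and locally constant outside a compact set. As $M$ is connected, $\varphi$ attains its minimum, which we take to be $0$.

\emph{Step 2: locating minima.} Take $y$ as in (W) with $\varphi(\bar F(y))<\tau$. On $\partial O_y$ the function $w+c(\cdot,y)=U_y+\varphi$ exceeds its value at $\bar F(y)$. So its minimum over $\overline O_y$ is attained at some $x\in O_y$, and $\D(x,y)\subset\partial w(x)$. We claim that $x=\bar F_S(y)$, for $y$ outside a $\bar\rho$-null set.

Suppose $(x,y)\notin N$. By \eqref{twist}, $\{x\}\times\D(x,y)$ misses $\iota(N)$, and outside $\iota(N)$ the sets $\partial w$ and $\partial u$ agree. So $x$ is critical for $U_y$, and $x=\bar F(y)$. Since $\gamma(N)=1$, this happens only for a null set of $y$.

Thus $(x,y)\in N$ and $\iota(x,y)\in\partial w$. By \eqref{L}, $\partial w$ differs from $\iota\Sigma\cup(\partial u\setminus\iota\Gamma)$ by an $\mathcal H^n$-null set. The preimage of that set in $N$ projects to a null set of $\bar M$, which we discard. If $\iota(x,y)\in\partial u\setminus\iota\Gamma$, then $x$ is critical for $U_y$, so $(\bar F(y),y)=(x,y)\notin\Gamma$. This too happens only for a null set of $y$. Therefore $(x,y)\in\Sigma$, which proves the claim.

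\emph{Step 3: comparison.} Recall that $\bar F(y)$ is the unique minimizer of $U_y$ on $\overline O_y$. By Step 2,
\[
\varphi(\bar F_S(y))\le\varphi(\bar F(y))\quad\text{for $\bar\rho$-a.e.\ $y$ with }\varphi(\bar F(y))<\tau ,
\]
with strict inequality unless $\bar F_S(y)=\bar F(y)$. Hence $\min(\varphi\circ\bar F_S,\tau)\le\min(\varphi\circ\bar F,\tau)$ a.e. By \eqref{deficit}, both $\bar F_S$ and $\bar F$ push $\bar\rho$ to $\rho$, so the two sides have equal integrals. It follows that $\bar F_S=\bar F$ a.e.\ on $\{\varphi\circ\bar F<\tau\}$.

So $F_S=F$, and $d\varphi=0$, at $\rho$-a.e.\ point of $\{\varphi<\tau\}$. Also $d\varphi=0$ a.e.\ on $\{\rho=0\}$. The locally Lipschitz function $\min(\varphi,\tau)$ is therefore constant. Thus $\varphi\equiv0$, $L=[\partial u]$ and $Z=0$.
\end{proof}

\subsection{Nearly maximal cycles are nearly optimal}

From now on $M,\bar M$ are closed, and $\rho,\bar\rho$ are bounded above and below by positive constants. We keep (A0), (A1$^+$) and (A2), but assume neither (W) nor $\gamma(N)=1$.

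Let $u,v$ be the semiconvex Kantorovich potentials \cite[Theorem 5.10]{V}. The gap
\[
f(x,y)=u(x)+v(y)+c(x,y)
\]
is nonnegative and vanishes on the support of the optimal plan. By \eqref{twist} that plan is induced by a map $F$, with $\D(x,F(x))=\{du(x)\}$ a.e., and likewise by an inverse map $\bar F$.

Let $\mathcal Z$ be the class of spacelike rectifiable cycles with compact support in $N$ whose projections are the two volume measures. This class makes no reference to $F$. For $c=d^2/2$ it consists of the spacelike integral cycles homologous in $N$ to the diagonal. For $S\in\mathcal Z$ put $p_S=-D_xc(x,F_S(x))$. Let $\Flux(S)$ be the harmonic part of this one-form, and set
\[
\varepsilon=\varepsilon(S)=\big(1-\|S\|+|\Flux(S)|^2\big)^{1/2}.
\]

Fix finitely many oriented charts on each manifold, defined near $\overline\B_3$, such that the balls $\B_{1/2}$ cover. The cost is uniformly Lipschitz and semiconcave. So Proposition \ref{prop:mono} applies to the sheared lift of every $S\in\mathcal Z$, with $\Lambda$ and $R$ independent of $S$. Call the resulting operator $P$. In the same way $\bar\iota$ gives an operator $\bar P$, after multiplying $S$ by the sign of $\det(-D\bar Dc)$.

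In this subsection constants depend only on the manifolds, the cost and the bounds on the densities. Fix $\alpha\in(0,1)$ by $\alpha^2=(n+1)/(n+2)$.

\begin{claim}\label{cl:hodge}
We can write $p_S=dw+e$ with $\|w\|_{C^\alpha}\le C$ and $\|e\|_{L^1}\le C\varepsilon$.
\end{claim}

\begin{proof}
By \eqref{minor} and \eqref{slope}, $\det(B+K)|_{ij}\le\det\nabla\tilde p_S|_{ij}$. So \eqref{skew}, \eqref{deficit} and Proposition \ref{prop:mono}(b) give
\[
\int_{\B_1}|K_{ij}|\le\Big(\int_{\B_1}(1-\theta^2)\Big)^{1/2}\Big(\int_{\B_1}\det\nabla\tilde p_S|_{ij}\Big)^{1/2}\le C\sqrt\delta ,
\]
and the distribution $dp_S$ has $L^1$ norm at most $C\sqrt\delta$.

Let $\mathsf G$ be the Green operator of the Hodge Laplacian. Put $w=d^*\mathsf Gp_S$ and $e=d^*\mathsf G\,dp_S+\Flux(S)$. The operator $d^*\mathsf G$ has order $-1$. So it is bounded on $L^1$, and it maps $L^\infty$ to $W^{1,q}$ for all $q<\infty$.
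\end{proof}

\begin{claim}\label{cl:min}
Let $0<\eta<1/8$ and $\varepsilon\le\eta^{n+1}$. If $x_0$ minimizes $w+c(\cdot,y)$, then $(x_0,y)$ lies within distance $C\eta^{\alpha/2}$ of $\spt S$.
\end{claim}

\begin{proof}
Use a chart with $x_0\in\B_{1/2}$, and take $p_0\in\D(x_0,y)$. By \eqref{super},
\[
\tilde w(x)\ge\tilde w(x_0)+\tilde p_0\cdot(x-x_0).
\]
Proposition \ref{prop:mono}(a) gives $x_1=x_0+k$ and $\tilde p_1\in P(x_1)$ with $\tilde p_0-\tilde p_1=k/t$ and $|k|\le1/4$. Let $I$ be the average of $\tilde w(x_1+b)-\tilde w(x_0+b)$ over $b\in\B_\eta$. The H\"older bound gives $I\ge\tilde p_0\cdot k-C\eta^\alpha$. On the other hand,
\[
I=\frac1{|\B_\eta|}\int_0^1\!\int_{\B_\eta}(\tilde p_S-e)(x_1-sk+b)\cdot k\,db\,ds .
\]
Monotonicity says $(\tilde p_S(x_1-sk+b)-\tilde p_1)\cdot(b-sk)\ge0$, so
\[
(\tilde p_S(x_1-sk+b)-\tilde p_1)\cdot k\le C\min(1,\eta/s).
\]
Hence $I\le\tilde p_1\cdot k+C\eta\log(1/\eta)+C\varepsilon\eta^{-n}$. Comparing the two bounds gives $|k|^2\le C\eta^\alpha$. Finally $(x_1,p_1)=\iota(x_1,y_1)$ for some $(x_1,y_1)\in\spt S$, and $d(y_1,y)\le C|k|$ by \eqref{twist}.
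\end{proof}

\begin{theorem}\label{th:stable}
For every $S\in\mathcal Z$,
\[
\int f\,d\gamma_S\le C\varepsilon^{\frac1{2n+4}},\qquad
\int_Md(F_S,F)\,d\rho+\|p_S-du\|_{L^1}\le C\varepsilon^{\frac1{4n+8}} .
\]
In particular, $\mathcal Z$ contains at most one cycle with mass $1$ and flux $0$, and for such a cycle $F_S$ is the optimal map.
\end{theorem}

\begin{proof}
The left sides are bounded, so we may assume that $\varepsilon$ is small. If $\varepsilon=0$, replace it by an arbitrarily small positive number. Put $\eta=\varepsilon^{1/(n+1)}$ and $r=\eta^{\alpha/2}$, so that $r^\alpha=\varepsilon^{1/(2n+4)}$.

Let $x_0$ minimize $W_y=w+c(\cdot,y)$, and let $(x_1,y_1)\in\spt S$ be the nearby point from Claim \ref{cl:min}. For a.e.\ $y$, the point $(\bar F_S(y),y)$ also lies in $\spt S$. Apply (A1$^+$) for $\bar\iota$ to these two points, in a chart with $y\in\B_{1/2}$. This gives
\[
d(x_0,\bar F_S(y))\le\ell(y):=Cr+C\diam\bar P(\overline\B_{Cr}(y)),
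\]
and $\int\ell\,d\bar\rho\le Cr$ by Proposition \ref{prop:mono}(c). Therefore
\[
W_y(\bar F_S(y))\le W_y(x_0)+C\ell(y)^\alpha\le W_y(\bar F(y))+C\ell(y)^\alpha .
\]
Since $f(\bar F(y),y)=0$, this can be rewritten as
\[
f(\bar F_S(y),y)\le C\ell(y)^\alpha+(u-w)(\bar F_S(y))-(u-w)(\bar F(y)).
\]
Integrate against $\bar\rho$ and use Jensen's inequality:
\[
\int f\,d\bar\gamma_S\le Cr^\alpha+\int(u-w)(x)\,d(\bar\gamma_S-\gamma_S).
\]
The oscillations of $f$ and $u-w$ are bounded. So \eqref{deficit} gives $\int f\,d\gamma_S\le Cr^\alpha+C\sqrt\delta$, which is the first estimate.

We pass from the gap to the map by an argument known for the quadratic cost; cf.\ \cite[Theorem 4.4]{CPP}. For a.e.\ $x\in\B_{1/2}$ and all $|k|\le s\le1/8$, the inequality $f\ge0$ and \eqref{super} give
\[
\tilde u(x+k)\ge\tilde u(x)+\tilde p_S(x)\cdot k-f(x,F_S(x)).
\]
Choose $k$ of length $s$ in the direction of $p_S-du$. Then
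\[
|p_S-du|(x)\le s^{-1}f(x,F_S(x))+\diam\partial\tilde u(\overline\B_s(x)).
\]
Integrate, apply Proposition \ref{prop:mono}(c) to $\partial\tilde u$, and take $s=\varepsilon^{1/(4n+8)}$. This bounds $\|p_S-du\|_{L^1}$, and $d(F_S,F)\le C|p_S-du|$ by \eqref{twist}. If $\varepsilon=0$ then $p_S=du$ a.e., so $\iota_\#S=[\partial u]$, which determines $S$.
\end{proof}

\subsection{The sharp estimate when the map is smooth}

Suppose also that $\rho,\bar\rho$ are smooth and that $F$ is a smooth diffeomorphism with graph $\Gamma\subset N$. Constants may now depend on these data. The graph is a closed spacelike submanifold of volume $1$, and it has zero mean curvature \cite{KMW}. The class $\mathcal Z$ contains every rectifiable current homologous to $T$ whose mass is not $-\infty$. For a normal field $\nu$ along $\Gamma$ write $|\nu|^2=-h(\nu,\nu)$, and let $\nabla$ be the normal connection. We can now prove the main result.

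\begin{theorem}\label{th:main}
There are $C,\varepsilon_0>0$ such that every $S\in\mathcal Z$ satisfies
\begin{equation}\label{sharp}
\int_Md(F_S,F)^2\,d\rho\le C\big(\|T\|-\|S\|+|\Flux(S)|^2\big).
\end{equation}
If $\varepsilon(S)\le\varepsilon_0$, then $S$ is the image of $\Gamma$ under $\Psi=\exp\nu$ for a Lipschitz normal field $\nu$, and
\begin{equation}\label{twosided}
C^{-1}\|\nu\|_{H^1}^2\le\|T\|-\|S\|+|\Flux(S)|^2\le C\|\nu\|_{H^1}^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: $S$ is a graph.} Apply Proposition \ref{prop:mono}(c) with $q=\nabla\tilde u(x)$, and then \eqref{twist}. As $u$ is smooth, every $(x,y)\in\spt S$ satisfies
\[
d(y,F(x))\le Cr+Cr^{-n}\|p_S-du\|_{L^1}\qquad(0<r\le1/8).
\]
By Theorem \ref{th:stable}, $\spt S$ lies in any prescribed tube around $\Gamma$ once $\varepsilon_0$ is small.

Parametrize the tube by the normal exponential map of $h$, and split tangent vectors at $\nu$ into horizontal and vertical parts $(X,V)$. The Jacobi equation gives
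\begin{equation}\label{fermi}
h=|X-A_\nu X|^2-|V|^2+O(|\nu|^2)(|X|^2+|V|^2),
\end{equation}
where the shape operator $A_\nu$ is trace free. So in a thin tube the planes of $\G_z$ are graphs over $T\Gamma$ with $|V|\le2|X|$. By continuity they are positively oriented. The projection of $S$ to $\Gamma$ is a multiple of $T$, and it is homologous to $S$, so it equals $T$. By Lemma \ref{lem:graph}, $S=\Psi_\#T$ for a Lipschitz $\nu$ with $|\nabla\nu|\le C$ and $\sup|\nu|$ as small as we wish. Put $Q=\|\nu\|^2_{H^1}$.

\emph{Step 2: expanding the mass.} By \eqref{fermi}, in an orthonormal frame the nonnegative form $\Psi^*h$ has matrix
\[
g_{ij}=\delta_{ij}-2(A_\nu)_{ij}-\langle\nabla_i\nu,\nabla_j\nu\rangle+O(|\nu|^2).
\]
Its trace is $n-|\nabla\nu|^2+O(|\nu|^2)$. Hence
\[
\sqrt{\det g}\le\Big(\frac{\tr g}n\Big)^{n/2}\le1-\frac{|\nabla\nu|^2}{2n}+C|\nu|^2 .
\]
Integrating gives $\|\nabla\nu\|_{L^2}^2\le C(\delta+\|\nu\|_{L^2}^2)$. For every $s>0$ we have $\|\nu\|_{L^2}\le s\|\nabla\nu\|_{L^2}+C_s\|\nu\|_{L^1}$, so
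\begin{equation}\label{garding}
Q\le C\big(\delta+\|\nu\|_{L^1}^2\big).
\end{equation}
In particular $Q$ is small. Conversely, $\sqrt{\det g}\ge1-C(|\nu|^2+|\nabla\nu|^2)$, by Taylor expansion where $|\nabla\nu|$ is small and trivially elsewhere. So $\delta\le CQ$.

\emph{Step 3: the linearized equations.} These are the equations found by Warren \cite{W2}; we need them with error terms. Put $\beta=-D_xc\cdot dx$, $\omega=d\beta$ and $\Omega=\rho\mu-\bar\rho\bar\mu$. The forms $\omega,\Omega$ are closed and restrict to zero on $\Gamma$. Identify $\Gamma$ with $M$, and let $B_0=-D\bar Dc\,DF>0$. Modulo $T\Gamma$ we can write $\nu=0\oplus DF\,X$. Put $a=B_0X$, so that $|a|$ is comparable to $|\nu|$. On $\Gamma$ we have $i_\nu\omega=a$ and $i_\nu\Omega=-i_X(\rho\vol)$. The pullback of a form by $\Psi$ is a smooth function of $(\nu,\nabla\nu)$. So Cartan's formula gives
\begin{align*}
\Psi^*\omega&=da+O(|\nu|^2+|\nabla\nu|^2),\\
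\Psi^*\Omega&=-\operatorname{div}(\rho B_0^{-1}a)\vol+O(|\nu|^2+|\nabla\nu|^2).
\end{align*}

By \eqref{deficit}, $\|\Psi^*\Omega\|_{L^1}\le C\sqrt\delta$. Where $|\nabla\nu|\le1/2$, the tangent planes of $S$ range over a compact set of nondegenerate planes. There $\Psi^*(\rho\mu)$ is comparable to $\vol$, and $|\Psi^*\omega|\le C(1-\theta^2)^{1/2}$ by \eqref{skew}. Elsewhere $|\Psi^*\omega|\le C|\nabla\nu|^2$. Using \eqref{deficit} again,
\begin{equation}\label{divcurl}
\|da\|_{L^1}+\|\operatorname{div}(\rho B_0^{-1}a)\|_{L^1}\le C(\sqrt\delta+Q).
\end{equation}

The covector $\beta-du$ vanishes at points of $\Gamma$, and its derivative in the direction $\nu$ is $a$. So for each fixed smooth closed $(n-1)$-form $\sigma$ on $M$,
\begin{equation}\label{periods}
\int_Mp_S\wedge\sigma=S\big((\beta-du)\wedge\sigma\big)=\int_Ma\wedge\sigma+O(Q).
\end{equation}
Taking $\sigma$ harmonic gives $|\Flux(S)|\le C\sqrt Q$. With Step 2, this proves the upper bound in \eqref{twosided}. By Claim \ref{cl:hodge}, the left side of \eqref{periods} is $\int e\wedge\sigma=O(\varepsilon)$.

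\emph{Step 4: conclusion.} Use the Hodge decomposition for the metric $B_0$ and the measure $\rho$, with adjoint $d^*_\rho$ and Green operator $\mathsf G_\rho$:
\[
a=d_\rho^*\mathsf G_\rho\,da+d\,\mathsf G_\rho\,d_\rho^*a+a_0 .
\]
The first two terms are controlled in $L^1$ by \eqref{divcurl}. In an orthonormal basis $\chi_k$ of harmonic forms, the coefficients of $a_0$ are $\int a\wedge\sigma_k$ with $\sigma_k=i_{B_0^{-1}\chi_k}(\rho\vol)$. These forms are closed, so \eqref{periods} controls $a_0$. Thus $\|\nu\|_{L^1}\le C(\varepsilon+Q)$, and \eqref{garding} becomes $Q\le C\varepsilon^2+CQ^2$. Since $Q$ is small, $Q\le C\varepsilon^2$. This completes \eqref{twosided}.

If $\Psi(z)=(x,y)$ then $d(y,F(x))\le C|\nu(z)|$, and $\Psi$ has a uniform Lipschitz bound. So the left side of \eqref{sharp} is at most $CQ$. For $\varepsilon>\varepsilon_0$, \eqref{sharp} holds because $\bar M$ is bounded.
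\end{proof}

The rate is sharp. For a smooth $\nu\not\equiv0$ and small $s$, the graph of $s\nu$ lies in $\mathcal Z$, and both sides of \eqref{sharp} are comparable to $s^2$.

On round spheres and their products, smooth positive densities give a smooth optimal diffeomorphism whose graph avoids the cut locus \cite{Lo,FKM}. We conclude:

\begin{corollary}
Let $M=\bar M$ be a round sphere of dimension at least two, or a product of such spheres. Let $c=d^2/2$, and let $\rho,\bar\rho$ be smooth and positive. There is $\kappa>0$ such that
\[
\|T\|-\|S\|\ge\kappa\int_Md(F_S,F)^2\,d\rho
\]
for every spacelike integral current $S$ homologous to $T$.
\end{corollary}

\begin{remark}\label{rmk}
Take $c=d^2/2$ and uniform densities on a closed oriented flat manifold, so that $T$ is the diagonal. On a torus, the graphs of small translations are homologous to $T$ and have mass $1$, as in \cite{D,W2}. So the flux cannot be omitted.

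Now let $M$ be the Hantzsche--Wendt manifold, a closed oriented flat $3$-manifold with $b_1=0$ which is covered four times by a torus $\mathbf T^3$. For small $b\in\R^3\setminus\{0\}$, define $j_b:\mathbf T^3\to N$ by $j_b(x)=([x],[x+b])$, and let $S_b=\frac14(j_b)_\#[\mathbf T^3]$. The homotopy $j_{sb}$ shows that $S_b$ is homologous to $T$. In flat coordinates its tangent planes are graphs of the identity, so $\|S_b\|=1$. Yet its support misses the diagonal. Thus \eqref{kmw} holds for real coefficients, but uniqueness and stability need integer ones.
\end{remark}

\end{document}
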